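\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Sp}{\mathrm{S}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Native Spaces of Neural Network Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
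Training a shallow ReLU network with weight decay solves a variational problem regularized by second-order total variation. The usual derivation rests on homogeneity, which tanh, the GELU and most other activation functions lack. We show that width can replace homogeneity. For every Lipschitz, non-affine activation function, at every depth and input dimension, weight decay converges to a variational problem over a native function space as the output scale tends to zero. We then determine how this space depends on the activation function. It is the ReLU space if and only if the derivative of the activation has bounded variation and has a jump, where a jump at infinity counts. It is the tanh space, which is the smallest of all native spaces, if and only if the activation lies in the Besov space $\dot B^2_{1,1}$ up to an affine term. Both criteria are the same at every depth and in every dimension. We identify the tanh space explicitly for shallow networks in all dimensions and for univariate networks of all depths. It follows that no fixed depth lets sigmoidal networks form a kink at bounded cost, that every activation function imitates the ReLU at polylogarithmic cost, and that no native space is a Hilbert space.
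\end{abstract}

\begin{IEEEkeywords}
neural networks, activation functions, weight decay, depth, Besov spaces
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{very} continuous activation function other than a polynomial makes neural networks universal approximators~\cite{leshno}, so universality cannot tell activation functions apart. Parhi and Nowak~\cite{role} proposed comparing them by the function-space regularizer that a penalty on the weights induces. They carried this out for shallow univariate networks with power activations, such as the Rectified Linear Unit (ReLU), and obtained spline problems. Their method requires the activation to be the Green's function of an operator that commutes with dilations up to a factor. This excludes tanh, the logistic function, softplus and the GELU. They also left deep networks open.

In this paper an \emph{activation function} is any $\rho:\R\to\R$ that is Lipschitz and not affine. We consider networks $f_\theta:\R^d\to\R$ of depth $L\ge2$ given by
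\begin{equation}\label{eq:net}
z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\,\rho(z_l)+b_{l+1},\qquad f_\theta=z_L .
\end{equation}
The widths are finite but unrestricted, and the biases are not penalized. We ask which function space weight decay assigns to $\rho$, and when two activation functions are assigned the same space.

Our starting point is that copying a neuron moves norm from its outgoing weights to its incoming weights without changing the function. This does the work of homogeneity. It also reduces the comparison of two activation functions, at any depth, to the cost of representing one by a shallow univariate network built from the other. The harder step is the converse: when that cost is infinite, we must show that additional layers do not help.

\subsection{Contributions}
We associate a \emph{native space} with each activation function and depth, and show that training with weight decay converges to a variational problem over it (Theorem~\ref{thm:limit}). Our main result, Theorem~\ref{thm:main}, gives necessary and sufficient conditions for this space to be that of the ReLU or that of tanh. The first holds exactly when $\rho''$ is a finite measure and $\rho$ has a \emph{kink}, possibly at infinity. The second holds exactly when $\rho$ has finite $\dot B^2_{1,1}$ seminorm. Neither condition involves $d$ or $L$.

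We also identify the regularizer of sigmoidal networks up to constants. For shallow networks it is a Besov norm in the Radon domain. For univariate networks it is the $\dot B^2_{1,1}$ seminorm plus the Lipschitz constant, at every depth. The deep results rest on two composition estimates (Theorems~\ref{thm:nokink} and~\ref{thm:besov}). Such independence of depth is not automatic, and it fails for the sine.

Finally, we show that the shallow univariate regularizer is exactly the linear spline regularizer of~\cite{role} if and only if $\rho$ is convex or concave.

\subsection{Related work}
For the ReLU, weight decay reduces to a product of layer norms~\cite{neyshabur}. The shallow regularizer was computed in~\cite{savarese,ongie,banach}, and the deep native spaces were shown to be quasi-Banach spaces in~\cite{ongieparhi}. For other activation functions, path norms and embeddings between the resulting shallow spaces were studied in~\cite{limawu,heeringa}. Approximation rates were transferred from the ReLU to other activations in~\cite{beyond}, without control of the weights. Norm-constrained rates for smooth targets appear in~\cite{maiale}.

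The closest work is that of Nakhleh and Nowak~\cite{nakhleh}. They define deep path-norm spaces for general activations and show that many ReLU-like activations, including the GELU and SiLU, give the ReLU space. They also show that depth does not enlarge this space in one dimension. Thus the sufficiency of our ReLU criterion, and Lemma~\ref{lem:V}, are close to known results. To our knowledge, the necessity of the criteria at every depth and the description of the deep sigmoidal spaces are new.

Several of our tools come from harmonic analysis. Theorem~\ref{thm:least} adapts the classical minimality of the spaces $\dot B^s_{1,1}$, as in Meyer's bump algebra~\cite{meyer}. Its norm is a measure-valued version of the ridgelet norms of Cand\`es~\cite{candes}. The Fourier norm attached to the sine is Barron's~\cite{barron,siegelxu}. Composition estimates with linear growth are known in $W^{2,1}$~\cite{bourdaud} and for smoothness $s<1+1/p$~\cite{bourdaudmeyer}, whereas Theorem~\ref{thm:besov} concerns the endpoint $s=2$, $p=1$. Its covering argument is in the spirit of~\cite{cddd,bsvy}.

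\section{Preliminaries}\label{sec:prelim}
Convergence of functions always means locally uniform convergence. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_\M$ for the total variation of a measure. Constants in $\lesssim$ and $\asymp$ may depend on $L$ and on the activation functions involved. They never depend on $d$ or on the widths.

We will need functions of the form
\begin{equation}\label{eq:radon}
f(x)=c(x)+\frac12\int_{\mathbb S^{d-1}\times\R}\big(|u\cdot x-b|-|b|\big)\,d\mu(u,b),
\end{equation}
where $c$ is affine and $\mu$ is a finite signed measure that is even, i.e., invariant under $(u,b)\mapsto(-u,-b)$.

\begin{proposition}[\cite{ongie}, see also~\cite{banach}]\label{prop:unique}
If $f$ has the form \eqref{eq:radon}, then the even measure $\mu=\mu_f$ is uniquely determined by $f$.
\end{proposition}

If $f(x)=q(u\cdot x)$ with $|u|=1$ and $q''$ a finite measure, then $\mu_f$ is the even part of $\delta_u\otimes q''$. For $d=1$ we may therefore identify $\mu_f$ with $f''$.

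Fix a real even Schwartz function $\psi$ with $\widehat\psi$ supported in $\{1/2\le|\omega|\le2\}$ and $\sum_{j\in\mathbb Z}\widehat\psi(2^{-j}\omega)=1$ for $\omega\ne0$. Put $\psi_j=2^j\psi(2^j\cdot)$.

\begin{definition}
For $f$ of the form \eqref{eq:radon}, the \emph{variation} and \emph{Besov} seminorms are
\[
\norm f_\V=\Lip(f)+\norm{\mu_f}_\M,\qquad
\norm f_\B=\Lip(f)+\sum_{j\in\mathbb Z}\norm{\mu_f*\psi_j}_\M,
\]
with convolution in the variable $b$. If $\nabla f(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)$ for a finite $\mathbb C^d$-valued measure $\nu$, the \emph{spectral} seminorm is $\norm f_\Sp=\norm\nu_\M$. Each seminorm is $+\infty$ when the required representation does not exist.
\end{definition}

If $\norm f_\B<\infty$, then $\sum_j\mu_f*\psi_j$ converges in $\M$. Its Fourier transform in $b$ agrees with that of $\mu_f$ for $\omega\ne0$, and hence everywhere by continuity. Thus
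\begin{equation}\label{eq:LP}
\mu_f=\sum_j\mu_f*\psi_j,\qquad\norm f_\V\le\norm f_\B .
\end{equation}

For $d=1$ and $\norm f_\V<\infty$ we have the standard description of $\dot B^2_{1,1}$ by differences~\cite{triebel}. With $\Delta_tf=f(\cdot+t)-f$,
\begin{equation}\label{eq:diff}
\sum_j\norm{f''*\psi_j}_{L^1}\asymp D(f):=\int_0^\infty\!\!\int_\R|\Delta_t^3f(x)|\,\frac{dx\,dt}{t^3}.
\end{equation}
Indeed, $\Delta_t^3f$ is obtained from $f''$ by the multiplier $(e^{it\omega}-1)^3/(i\omega)^2$. This gives $\norm{f''*\psi_j}_{L^1}\lesssim t^{-2}\norm{\Delta_t^3f}_{L^1}$ for $1\le2^jt\le2$. With \eqref{eq:LP}, it also gives $\norm{\Delta_t^3f}_{L^1}\lesssim\sum_j\min\{t^32^j,4^{-j}\}\norm{f''*\psi_j}_{L^1}$. Note that $D(f(w\cdot{}-b))=|w|D(f)$.

\begin{lemma}\label{lem:lsc}
The seminorms $\norm\cdot_\V$, $\norm\cdot_\B$ and $\norm\cdot_\Sp$ are lower semicontinuous.
\end{lemma}
\begin{proof}
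Let $f_n\to f$ with $\norm{f_n}_\V$ bounded. Along a subsequence, $\mu_{f_n}\to\mu$ in the weak$^*$ sense. The Laplacian of $f_n$ acts on a test function by integrating its Radon transform, which is continuous and compactly supported, against $\mu_{f_n}$. Hence $f$ differs from the integral in \eqref{eq:radon} by a harmonic Lipschitz function, which is affine. So $\mu=\mu_f$. Both $\norm\mu_\M$ and $\norm{\mu*\psi_j}_\M$ are weak$^*$ lower semicontinuous, and Fatou's lemma handles the sum over $j$.

If $\norm{f_n}_\Sp$ is bounded, then $\nabla f_n\to\nabla f$ as tempered distributions. Any weak$^*$ limit of the measures $\nu_n$ therefore represents $\nabla f$.
\end{proof}

\section{Weight Decay and Native Spaces}\label{sec:native}
In this section we attach a regularizer to each activation function and compare these regularizers.

\begin{definition}
Let $P(\theta)=\prod_{l=1}^L\norm{W_l}_F$. The \emph{native cost} of a continuous function $f$ is
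\[
\norm f_{\rho,L}=\inf\Big\{\liminf_{n\to\infty}P(\theta_n):f_{\theta_n}\to f\Big\}.
\]
The \emph{native space} $\X_{\rho,L}(\R^d)$ consists of the functions of finite cost. We abbreviate $\norm\cdot_\rho=\norm\cdot_{\rho,2}$.
\end{definition}

The native cost is lower semicontinuous, absolutely homogeneous, and unchanged by adding constants. It satisfies
\begin{equation}\label{eq:basic}
\Lip(f)\le\Lip(\rho)^{L-1}\norm f_{\rho,L},\qquad
\norm{f(A\cdot{}+b)}_{\rho,L}\le\norm A_{\mathrm{op}}\norm f_{\rho,L}
\end{equation}
for every matrix $A$. In particular, restriction to a line does not increase it.

Given data $(x_n,y_n)_{n=1}^N$, a parameter $\lambda>0$ and an \emph{output scale} $\alpha>0$, consider
\begin{align*}
J_\alpha(\theta)&=\sum_{n=1}^N|y_n-\alpha f_\theta(x_n)|^2+\frac{\lambda\alpha^{2/L}}L\sum_{l=1}^L\norm{W_l}_F^2,\\
J(f)&=\sum_{n=1}^N|y_n-f(x_n)|^2+\lambda\norm f_{\rho,L}^{2/L}.
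\end{align*}
Minimizing $J_\alpha$ is ordinary weight decay with labels $y_n/\alpha$. For the ReLU, $\alpha$ can be absorbed into the weights and has no effect. Small $\alpha$ is the opposite of the lazy regime of~\cite{lazy}.

\begin{theorem}\label{thm:limit}
For every activation function, $J$ attains its minimum and $\inf J_\alpha\to\min J$ as $\alpha\to0$. If $\alpha_k\to0$ and $J_{\alpha_k}(\theta_k)-\inf J_{\alpha_k}\to0$, then the sequence $\alpha_kf_{\theta_k}$ is precompact and all its limit points minimize $J$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic}, lower semicontinuity and the Arzel\`a--Ascoli theorem, the sublevel sets of $J$ are compact. The AM--GM inequality gives $J_\alpha(\theta)\ge J(\alpha f_\theta)$. It therefore suffices to show that $\limsup_{\alpha\to0}\inf J_\alpha\le\min J$.

Fix $\theta$ with $P(\theta)>0$ and put $p=(P(\theta)/\alpha)^{1/L}$. Divide $W_L$ and $b_L$ by $\alpha$. Then replace each neuron of hidden layer $l$ by $m_l$ copies, dividing its outgoing weights by $m_l$. Copying preserves the function and multiplies $\norm{W_l}_F^2$ by $m_l/m_{l-1}$, where $m_0=m_L=1$. Choose
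\[
m_l=\Big\lceil p^{2l}\big/\textstyle\prod_{i\le l}\norm{W_i}_F^2\Big\rceil,\qquad1\le l<L .
\]
As $\alpha\to0$, all $L$ squared norms become $(1+o(1))p^2$. Hence
\[
\limsup_{\alpha\to0}\inf J_\alpha\le\sum_n|y_n-f_\theta(x_n)|^2+\lambda P(\theta)^{2/L}.
\]
This also holds when $P(\theta)=0$, since $f_\theta$ is then constant. The infimum of the right side over $\theta$ is $\min J$.
\end{proof}

Shallow networks can be balanced neuron by neuron. Let $f(x)=\sum_kv_k\rho(w_k\cdot x-b_k)+b$ with all $v_k,w_k\ne0$, and let $\Pi=\sum_k|v_k||w_k|$ be its path norm. Take $\lceil\tau|v_k|/|w_k|\rceil$ copies of neuron $k$. The squared norms of the inner and outer weights become at most $\tau\Pi+\sum_k|w_k|^2$ and $\Pi/\tau$. So if $\Pi<A$, then for \emph{every} sufficiently large $T$ the same function has a representation with
\begin{equation}\label{eq:split}
\norm{W_1}_F\le T,\qquad\norm{W_2}_F\le A/T .
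\end{equation}
Since $\Pi\le P(\theta)$, the cost $\norm\cdot_\rho$ may be defined with $\Pi$ in place of $P$. Hence it is a seminorm. By the Hahn--Banach theorem it is a supremum of continuous linear functionals, so
\begin{equation}\label{eq:mink}
\Big\lVert\int f_\omega\,dm(\omega)\Big\rVert_\rho\le\int\norm{f_\omega}_\rho\,d|m|(\omega)
\end{equation}
whenever $\int\sup_{|x|\le r}|f_\omega(x)|\,d|m|<\infty$ for all $r$.

\begin{theorem}\label{thm:compare}
Let $f$ be a network of the form \eqref{eq:net} in which each hidden neuron $j$ applies its own function $\sigma_j:\R\to\R$, with $\norm{\sigma_j}_\rho\le A$. Then $\norm f_{\rho,L}\le A^{L-1}P(\theta)$. In particular, for any activation function $\sigma$ with $\norm\sigma_\rho<\infty$,
\[
\norm f_{\rho,L}\le\norm\sigma_\rho^{L-1}\norm f_{\sigma,L}\qquad\text{for all }f,\ d\text{ and }L.
\]
\end{theorem}
\begin{proof}
Let $A'>A$. Replace each $\sigma_j$ by a shallow $\rho$-network $s_j$ of path norm less than $A'$. The resulting functions converge to $f$ as $s_j\to\sigma_j$. By \eqref{eq:split} we may assume that the inner and outer weight vectors of $s_j$ satisfy $|w^j|\le T$ and $|v^j|\le A'/T$, with one $T$ for all $j$.

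Merging consecutive affine maps gives a $\rho$-network of depth $L$. An entry $W_{ij}$ of an intermediate matrix becomes the block $W_{ij}\,w^i(v^j)^{\mathsf T}$, whose Frobenius norm is at most $A'|W_{ij}|$. The norms of the first and last matrices grow by factors of at most $T$ and $A'/T$. The product of norms is thus at most $(A')^{L-1}P(\theta)$. Both claims follow by lower semicontinuity.
\end{proof}

There is a point $t_0$ at which $\rho'(t_0)$ exists and is nonzero. Since $(\rho(t_0+wx)-\rho(t_0))/w\to\rho'(t_0)x$ as $w\to0$, we have $\norm\id_\rho<\infty$. Appending identity neurons to a shallow network and applying Theorem~\ref{thm:compare} gives
\begin{equation}\label{eq:pad}
\norm f_{\rho,L}\le\max\{1,\norm\id_\rho\}^{L-1}\norm f_\rho .
\end{equation}

The next result is a universal approximation theorem in which the cost stays bounded as the error tends to zero.

\begin{theorem}\label{thm:least}
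Every activation function $\rho$ satisfies $\norm f_\rho\lesssim\norm f_\B$, in every dimension.
\end{theorem}
\begin{proof}
We first construct a compactly supported univariate function of finite cost. Since $\rho$ is not a polynomial, $\widehat\rho$ is not supported at the origin. So there is a real $\kappa$ with $\widehat\kappa\in C_c^\infty(\R\setminus\{0\})$ such that $h=\rho*\kappa$ is nonzero. After translating and rescaling $\kappa$ we have $h(0)=1$. The function $h$ and all its derivatives are bounded, and $\norm h_\rho\le\norm\kappa_{L^1}$ by \eqref{eq:mink}.

Let $\chi$ be real and even with $\widehat\chi\in C_c^\infty(\R)$ and $\int\chi=1$. Put
\[
g(x)=\int_\R h(wx)\chi(w)\,dw .
\]
Then $g$ is smooth and even, $g(0)=1$, and $\norm g_\rho\le\norm h_\rho\int|w\chi(w)|\,dw$. For large $|x|$, the spectrum of $w\mapsto h(wx)$ is disjoint from the support of $\widehat\chi$. Hence $g$ has compact support.

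The function $G(x)=\int_1^2w\,(g*g)(wx)\,dw$ also has finite cost. Its Fourier transform $\int_1^2\widehat g(\omega/w)^2\,dw$ is positive for $\omega\ne0$, because $\widehat g$ is real, analytic and not identically zero. Every real $\Phi$ with $\widehat\Phi\in C_c^\infty(\R\setminus\{0\})$ is therefore the convolution of $G$ with a Schwartz function, and so $\norm\Phi_\rho<\infty$. Choose such a $\Phi$, even, for which $\varphi=\Phi''$ has $\widehat\varphi=1$ on the support of $\widehat\psi$.

Now let $\norm f_\B<\infty$ and $\mu_j=\mu_f*\psi_j$. By \eqref{eq:LP}, $f=c+\sum_jf_j$, where $f_j$ is the integral term of \eqref{eq:radon} with measure $\mu_j$. We have $\mu_j=\mu_j*2^j\varphi(2^j\cdot)$. Moreover, every Schwartz function $q$ satisfies $q(t)-q(0)=\frac12\int(|t-b|-|b|)q''(b)\,db$. Fubini's theorem then gives
\[
f_j(x)=\int2^{-j}\big[\Phi(2^j(u\cdot x-b))-\Phi(-2^jb)\big]\,d\mu_j(u,b).
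\]
By \eqref{eq:basic} and \eqref{eq:mink}, $\norm{f_j}_\rho\le\norm\Phi_\rho\norm{\mu_j}_\M$. Finally, $\norm c_\rho\le\norm\id_\rho|\nabla c|$ and $|\nabla c|\le\norm f_\V\le\norm f_\B$. Summing over $j$ proves the theorem.
\end{proof}

\section{Composition and Depth}\label{sec:depth}
In this section we prove lower bounds on the cost of deep networks. All functions are univariate. The next lemma turns an estimate for one composition into an estimate at every depth.

\begin{lemma}\label{lem:rec}
Let $Q$ be a seminorm that vanishes on constants. Suppose that $Q(\rho\circ g)\le C\,Q(g)$ for every coordinate $g$ of every $z_l$ in \eqref{eq:net}. Then $Q(f_\theta)\le Q(\id)\,C^{L-1}P(\theta)$.
\end{lemma}
\begin{proof}
Let $q_l$ be the vector of the seminorms of the coordinates of $z_l$. Then $|q_1|=Q(\id)\norm{W_1}_F$. The triangle and Cauchy--Schwarz inequalities give $|q_{l+1}|\le C\norm{W_{l+1}}_F|q_l|$.
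\end{proof}

\begin{lemma}\label{lem:V}
For $g\in C^1(\R)$ with $\norm g_\V<\infty$ and Borel $k\ge0$,
\begin{equation}\label{eq:coarea}
\int_\R k(g(x))\,g'(x)^2\,dx\le\norm k_{L^1}\norm g_\V .
\end{equation}
Consequently, $\norm{\rho\circ g}_\V\le\norm\rho_\V\norm g_\V$ whenever both factors are finite.
\end{lemma}
\begin{proof}
Let $I$ be a component of $\{g'\ne0\}$ and let $s_I=\sup_I|g'|$. Since $g$ is monotone on $I$, the integral over $I$ is at most $s_I\norm k_{L^1}$. Either $I=\R$, or $g'$ vanishes at an endpoint of $I$ and $s_I\le|g''|(I)$. Hence $\sum_Is_I\le\norm g_\V$, which proves \eqref{eq:coarea}.

For smooth $\rho$ and $g$, the second claim follows from $(\rho\circ g)''=\rho'(g)g''+\rho''(g)(g')^2$ and \eqref{eq:coarea}. The general case follows by mollifying both functions and using Lemma~\ref{lem:lsc}.
\end{proof}

\begin{definition}
Suppose that $\rho''$ is a finite measure, so that $\rho'$ has one-sided limits everywhere and limits at $\pm\infty$. We say that $\rho$ has a \emph{kink} at $t\in\R$ if $\rho'(t+)\ne\rho'(t-)$, and a \emph{kink at infinity} if $\rho'(+\infty)\ne\rho'(-\infty)$. The word kink covers both cases.
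\end{definition}

\begin{theorem}\label{thm:nokink}
Suppose that $\rho''$ is a finite measure and that $\rho$ has no kink. Then, for every $L$, every function in $\X_{\rho,L}(\R)$ is continuously differentiable.
\end{theorem}
\begin{proof}
We measure a kink at the origin by averaging over scales. For $T>1$ define
\[
K_T(f)=\frac1{\log T}\int_1^T|f'(t)-f'(-t)|\,\frac{dt}t .
\]
This seminorm is a weighted total variation of $t\mapsto f(t)+f(-t)$, so it is lower semicontinuous. We claim that there are numbers $\epsilon_T$, depending only on $\rho$ and tending to zero as $T\to\infty$, such that
\begin{equation}\label{eq:K}
K_T(\rho\circ g)\le\Lip(\rho)K_T(g)+\epsilon_T\norm g_\V\qquad\text{for all }g\in C^1(\R)\text{ with }\norm g_\V<\infty.
\end{equation}

By hypothesis, $\rho'=a+k$ with $a$ constant and $k$ continuous and vanishing at infinity. Given $\eta>0$, choose $\delta,A>0$ such that $|k(u)-k(v)|\le\eta$ for $|u-v|\le2\delta$, and $|k(u)|\le\eta$ for $|u|>A$. Let $f=\rho\circ g$ and $s=\norm g_\V$, which we may assume is positive.

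For $0<t\le\delta/s$ we have $|g(t)-g(-t)|\le2\delta$, and therefore
\[
|f'(t)-f'(-t)|\le\Lip(\rho)|g'(t)-g'(-t)|+\eta s .
\]
For $t>\delta/s$ we use $f'=ag'+k(g)g'$ to get
\[
|f'(t)-f'(-t)|\le\Lip(\rho)|g'(t)-g'(-t)|+2\eta s+\norm k_\infty\sum_\pm|g'(\pm t)|\,\one_{\{|g(\pm t)|\le A\}} .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:coarea},
\[
\int_{|t|>\delta/s}|g'(t)|\,\one_{\{|g(t)|\le A\}}\frac{dt}{|t|}\le(2As)^{1/2}(2s/\delta)^{1/2}=2s\sqrt{A/\delta}.
\]
Thus \eqref{eq:K} holds with $\epsilon_T=\inf_\eta\big(2\eta+2\norm k_\infty\sqrt{A/\delta}\,/\log T\big)$, which tends to zero.

Put $Q=K_T+\epsilon_T\norm\cdot_\V$. By \eqref{eq:K} and Lemma~\ref{lem:V}, Lemma~\ref{lem:rec} applies with $C=1+\norm\rho_\V$ and $Q(\id)=\epsilon_T$. Passing to limits of networks gives
\begin{equation}\label{eq:Kdeep}
K_T(f)\le\epsilon_T\,C^{L-1}\norm f_{\rho,L}\qquad\text{for all }f\in\X_{\rho,L}(\R).
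\end{equation}

Now let $f\in\X_{\rho,L}(\R)$. By Lemmas~\ref{lem:lsc}, \ref{lem:rec} and~\ref{lem:V}, $f'$ has bounded variation. For $x_0\in\R$, let $F(x)=\lim_{r\downarrow0}(f(x_0+rx)-f(x_0))/r$. By \eqref{eq:basic} and lower semicontinuity, $F$ has finite cost. But $K_T(F)=|f'(x_0+)-f'(x_0-)|$ for every $T$. By \eqref{eq:Kdeep}, this jump is zero.
\end{proof}

The following estimate must be linear in $g$, with no dependence on $\norm g_\infty$, because individual neurons may receive arbitrarily large inputs.

\begin{theorem}\label{thm:besov}
Let $\phi$ be smooth and supported in $[-1,1]$. Then $\norm{\phi\circ g}_\B\le C_\phi\norm g_\B$ for every smooth $g:\R\to\R$.
\end{theorem}
\begin{proof}
Assume that $\norm g_\B<\infty$. By Lemma~\ref{lem:V}, \eqref{eq:LP} and \eqref{eq:diff}, it suffices to prove
\begin{equation}\label{eq:goal}
D(\phi\circ g)\lesssim D(g)+\norm g_\V .
\end{equation}
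For $x\in\R$ and $t>0$ put $x_i=x+it$, $i=0,\dots,3$, and $m=m(x,t)=3t\int_x^{x+3t}|g''|$. We claim that
\begin{equation}\label{eq:point}
|\Delta_t^3(\phi\circ g)(x)|\lesssim|\Delta_t^3g(x)|+\min\{1,m\}^{3/2}+\sum_{i=0}^3\one_{\{|g(x_i)|\le1\}}\min\{1,t|g'(x_i)|\}^3 .
\end{equation}

Write $u_j=g(x_j)$. If all $|u_j|>1$, the left side is zero. Otherwise fix $i$ with $|u_i|\le1$ and put $p=tg'(x_i)$. If $|p|>1$ or $m>1$, the claim holds because $\phi$ is bounded. In the remaining case, $u_j=u_i+(j-i)p+r_j$ with $|r_j|\le m$, and Taylor's formula gives
\[
\phi(u_j)=\phi(u_i)+\phi'(u_i)(u_j-u_i)+\tfrac12\phi''(u_i)(j-i)^2p^2+O\big(|p|m+m^2+|p|^3\big).
\]
The third difference in $j$ annihilates the first and third terms. It turns the second into $\phi'(u_i)\Delta_t^3g(x)$. Since $|p|m\le|p|^3+m^{3/2}$ and $m^2\le m^{3/2}$, this proves \eqref{eq:point}.

We integrate \eqref{eq:point} against $d\pi=t^{-3}\,dx\,dt$. The first term gives $D(g)$. In each summand of the last term, use $x_i$ as the spatial variable. Since $\int_0^\infty\min\{1,ts\}^3t^{-3}\,dt=\frac32s^2$, the last term gives $6\int\one_{\{|g|\le1\}}(g')^2$. By \eqref{eq:coarea}, this is at most $12\norm g_\V$.

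For the middle term we prove the weak-type bound
\begin{equation}\label{eq:weak}
\pi\{m>\tau\}\le54\,\norm{g''}_{L^1}/\tau,\qquad\tau>0 .
\end{equation}
Call a compact interval $I$ \emph{heavy} if $|I|\int_I|g''|>\tau$. The lengths of heavy intervals are bounded away from zero. Select disjoint heavy intervals $I_1,I_2,\dots$ as follows. At each step, consider the heavy intervals disjoint from those already selected, and choose one whose length is at most twice the infimum of their lengths. Then
\[
\sum_k|I_k|^{-1}\le\tau^{-1}\sum_k\int_{I_k}|g''|\le\norm{g''}_{L^1}/\tau .
\]
So the selection stops or $|I_k|\to\infty$. In either case every heavy $I$ meets a selected interval, and the first $I_k$ that it meets has $|I_k|\le2|I|$. For $I=[x,x+3t]$ this forces $t\ge|I_k|/6$ and confines $x$ to an interval of length $3t+|I_k|\le9t$. Hence
\[
\pi\{m>\tau\}\le\sum_k\int_{|I_k|/6}^\infty9t^{-2}\,dt=54\sum_k|I_k|^{-1},
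\]
which gives \eqref{eq:weak}. Finally,
\[
\int\min\{1,m\}^{3/2}\,d\pi=\frac32\int_0^1\tau^{1/2}\,\pi\{m>\tau\}\,d\tau\le162\,\norm{g''}_{L^1}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Classification of Activation Functions}\label{sec:main}
Combining the last two sections gives our main result.

\begin{theorem}\label{thm:main}
Let $\rho$ be an activation function.
\begin{enumerate}
\item[(a)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho''$ is a finite measure and $\rho$ has a kink, possibly at infinity;
\item[(ii)] $\norm\cdot_{\rho,L}\asymp\norm\cdot_{\relu,L}$ for all $d$ and $L$;
\item[(iii)] $\X_{\rho,L}(\R^d)=\X_{\relu,L}(\R^d)$ for some $d$ and $L$.
\end{enumerate}
In this case $\norm\cdot_{\rho,L}\asymp\norm\cdot_\V$ whenever $L=2$ or $d=1$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\norm\rho_\B<\infty$;
\item[(ii)] $\norm\cdot_{\rho,L}\asymp\norm\cdot_{\tanh,L}$ for all $d$ and $L$;
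\item[(iii)] $\X_{\rho,L}(\R^d)=\X_{\tanh,L}(\R^d)$ for some $d$ and $L$.
\end{enumerate}
In this case $\norm\cdot_{\rho,L}\asymp\norm\cdot_\B$ whenever $L=2$ or $d=1$.
\item[(c)] For all $d$ and $L$, we have $\X_{\tanh,L}(\R^d)\subset\X_{\rho,L}(\R^d)$. No nonconstant ReLU neuron belongs to $\X_{\tanh,L}(\R^d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We begin with the ReLU itself. By \eqref{eq:radon}, \eqref{eq:mink} and \eqref{eq:pad}, $\norm f_{\relu,L}\lesssim\norm f_\V$. For $L=2$, the reverse inequality follows by summing over neurons and using Lemma~\ref{lem:lsc}. For $d=1$, it follows from Lemmas~\ref{lem:lsc}, \ref{lem:rec} and~\ref{lem:V}.

Assume (i). Then $\norm\rho_\relu\lesssim\norm\rho_\V<\infty$. The functions $(\rho(t_0+wx)-\rho(t_0))/w$ have $\rho$-cost at most one. If the kink is at $t_0$, let $w\downarrow0$. If it is at infinity, let $w\to\infty$. In both cases the limit is a nonzero multiple of the ReLU plus a linear function. So $\norm\relu_\rho<\infty$, and Theorem~\ref{thm:compare} gives (ii). Clearly (ii) implies (iii).

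Assume (iii), and let $e$ be a unit vector. By \eqref{eq:pad}, $x\mapsto\rho(e\cdot x)$ lies in $\X_{\rho,L}(\R^d)$, and hence in $\X_{\relu,L}(\R^d)$. Restricting to the line $\R e$ gives $\norm\rho_\V<\infty$. In the same way $\relu\in\X_{\rho,L}(\R)$. By Theorem~\ref{thm:nokink}, $\rho$ has a kink.

(b) We first record a sufficient condition. Suppose that $\sigma''$ is integrable and of bounded variation, and that $\sigma'-a$ is integrable for some constant $a$. Then
\begin{equation}\label{eq:test}
\norm{\Delta_t^3\sigma}_{L^1}\lesssim\min\{t,t^3\},\qquad\text{so that}\qquad\norm\sigma_\B<\infty .
\end{equation}
This applies to tanh and to any nonzero $\phi$ as in Theorem~\ref{thm:besov}.

By Theorems~\ref{thm:compare} and~\ref{thm:least}, any two activation functions of finite Besov seminorm have equivalent costs for all $d$ and $L$. So (i) implies (ii), and it suffices to identify the cost of $\phi$. Theorem~\ref{thm:least} and \eqref{eq:pad} give $\norm f_{\phi,L}\lesssim\norm f_\B$. By \eqref{eq:diff} and the scaling of $D$, a neuron $v\phi(w\cdot x-b)$ has Besov seminorm $\lesssim|v||w|$. With Lemma~\ref{lem:lsc}, this gives the reverse inequality for $L=2$. For $d=1$, it follows from Theorem~\ref{thm:besov} and Lemmas~\ref{lem:lsc} and~\ref{lem:rec}.

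Clearly (ii) implies (iii). If (iii) holds, restriction to a line gives $\rho\in\X_{\tanh,L}(\R)$ as before, and so $\norm\rho_\B<\infty$.

(c) The inclusion follows from Theorems~\ref{thm:compare} and~\ref{thm:least}. Since tanh has no kink, the last claim follows from Theorem~\ref{thm:nokink} by restriction to a line.
\end{proof}

Periodic activation functions form a third class, distinct from the first two at every depth because $\norm\sin_\V=\infty$. An atom in frequency takes the place of the kink.

\begin{proposition}\label{prop:sine}
We have $\norm\cdot_{\sin}=\norm\cdot_\Sp$. An activation function $\rho$ has the same shallow native space as the sine if and only if $\rho'(t)=\int e^{i\omega t}\,d\nu(\omega)$ for a finite measure $\nu$ with an atom at some $\omega_0\ne0$. In this case $\norm\cdot_{\rho,L}\asymp\norm\cdot_{\sin,L}$ for all $d$ and $L$. Even for $d=1$, the costs $\norm\cdot_{\sin,2}$ and $\norm\cdot_{\sin,3}$ are not equivalent.
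\end{proposition}
\begin{proof}
A neuron $v\sin(w\cdot x-b)$ has spectral seminorm $|v||w|$, so $\norm f_\Sp\le\norm f_{\sin}$ by Lemma~\ref{lem:lsc}. Conversely, let $\nu$ represent $\nabla f$. Since a gradient is curl-free, $d\nu=(\omega/|\omega|)e^{i\beta(\omega)}\,d|\nu|$ away from the origin. Hence
\[
f(x)=f(0)+\nu(\{0\})\cdot x+\int_{\omega\ne0}\frac{\sin(\omega\cdot x+\beta(\omega))-\sin\beta(\omega)}{|\omega|}\,d|\nu|(\omega).
\]
Now \eqref{eq:mink} and $\norm\id_{\sin}\le1$ give $\norm f_{\sin}\le\norm f_\Sp$.

Thus $\norm\rho_{\sin}<\infty$ exactly when $\rho'$ is represented by a finite measure $\nu$. Suppose that $\nu$ has an atom at $\omega_0\ne0$. The functions $\frac1{2T}\int_{-T}^T(\rho(x+b)-\rho(b))\cos(\omega_0b)\,db$ have $\rho$-cost at most one. By dominated convergence, their derivatives tend uniformly to $\operatorname{Re}(\nu(\{\omega_0\})e^{i\omega_0x})$. So $\norm\sin_\rho<\infty$, and Theorem~\ref{thm:compare} applies.

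Suppose instead that there is no such atom. The functional $\Lambda_T(f)=\frac1{2T}\int_{-T}^Tf'(x)e^{-ix}\,dx$ is continuous, by integration by parts. On a neuron $\rho(wx-b)/w$ its modulus is at most
\[
|\nu|\big\{\omega:|w\omega-1|\le T^{-1/2}\big\}+T^{-1/2}\norm\nu_\M .
\]
The set in braces has logarithmic length $O(T^{-1/2})$, so the bound tends to zero uniformly in $w$ and $b$. Since $\Lambda_T(\sin)\to1/2$, we get $\norm\sin_\rho=\infty$.

For the last claim we use a classical example. The function $f_m(x)=\sin(m\sin x)/m$ has $\norm{f_m}_{\sin,3}\le1$. Let $c_k$ be the Fourier coefficients of $f_m'(x)=\cos x\cos(m\sin x)$. As $m\to\infty$, we have $\sum_k|c_k|^2\to1/4$. Van der Corput's second derivative test, applied outside a small neighborhood of the zeros of the sine, gives $\max_k|c_k|\to0$. Hence $\norm{f_m}_\Sp=\sum_k|c_k|\to\infty$.
\end{proof}

\section{Examples and Consequences}\label{sec:examples}

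\begin{example}
The criteria are easy to check. The second row below follows from \eqref{eq:test}. Activation functions in the same row have equivalent costs at every depth and in every dimension. Those in different rows never do.
\begin{center}
\begin{tabular}{lll}
\hline
Activation functions&Shallow cost&Effect of depth when $d=1$\\
\hline
ReLU, leaky ReLU, softplus, ELU, GELU, SiLU, hard tanh&$\norm\cdot_\V$&equivalent at all depths\\
tanh, logistic, arctan, erf, softsign, Gaussian&$\norm\cdot_\B$&equivalent at all depths\\
$\sin t$, $t+\sin^2t$&$\norm\cdot_\Sp$&depths 2 and 3 differ\\
\hline
\end{tabular}
\end{center}
Neither smoothness nor boundedness decides the class. The GELU is smooth and hard tanh is bounded, yet both belong with the ReLU.
\end{example}

\begin{example}
The three classes are not exhaustive. Enumerate the $1$-Lipschitz piecewise linear functions on the intervals $[-m,m]$, $m\in\mathbb N$, that have rational knots and values. Join their graphs end to end, in the manner of~\cite{maiorov}, to form a $1$-Lipschitz $\rho$. Up to constants, every $1$-Lipschitz function on $\R$ is a limit of translates of $\rho$. By \eqref{eq:basic} and \eqref{eq:pad}, $\norm f_{\rho,L}=\Lip(f)$ for $d=1$ and all $L$. This is the largest possible univariate native space.
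\end{example}

\begin{corollary}
Let $\rho$ be any activation function and let $0<\epsilon<1/100$. If $\norm f_{\relu,L}\le1$, then there is an $F$ with
\[
\sup_{|x|\le1}|F(x)-f(x)|\le\epsilon,\qquad\norm F_{\rho,L}\lesssim\log^{L-1}(1/\epsilon).
\]
If $\norm\rho_\B<\infty$, the least cost of approximating the ReLU within $\epsilon$ on $[-1,1]$ is $\asymp\log(1/\epsilon)$ at every depth.
\end{corollary}
\begin{proof}
Let $\sigma$ be the tent $\max\{0,2-|t-2|\}$ mollified at scale $\epsilon$. It is $1$-Lipschitz and within $\epsilon$ of the ReLU on $[-2,2]$. Also $\norm{\Delta_t^3\sigma}_{L^1}\lesssim\min\{t^3/\epsilon,t^2,1\}$. Theorem~\ref{thm:least} gives $\norm\sigma_\rho\lesssim\log(1/\epsilon)$.

Approximate $f$ within $\epsilon$ on the unit ball by a ReLU network with $P(\theta)\le2$. Let $a_1$ be the vector of row norms of $W_1$, and let $a_{l+1,i}=\sum_j|(W_{l+1})_{ij}|\,a_{l,j}$. Then $z_{l,j}$ is $a_{l,j}$-Lipschitz and $a_L\le2$. If $z_{l,j}$ does not change sign on the ball, replace its ReLU by the identity or by zero. Otherwise $|z_{l,j}|\le2a_{l,j}$ on the ball, and we replace its ReLU by $a_{l,j}\sigma(\cdot/a_{l,j})$. By induction, $z_{l,j}$ changes by at most $(l-1)\epsilon a_{l,j}$ on the ball. Theorem~\ref{thm:compare} gives the first claim after $\epsilon$ is replaced by $\epsilon/(2L)$.

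In the second claim, the upper bound follows from $\sigma$ and \eqref{eq:pad}. For $-5t/2\le x\le-2t$ we have $\Delta_t^3\relu(x)\ge t/2$. So any approximant $F$ has $|\Delta_t^3F(x)|\ge t/4$ for these $x$ when $32\epsilon\le t\le1/3$. Hence $D(F)\ge\frac18\log(1/(96\epsilon))$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\begin{corollary}
For no activation function, depth or dimension is the native cost equivalent to a seminorm induced by an inner product.
\end{corollary}
\begin{proof}
Let $e$ be a unit vector. By Theorem~\ref{thm:least} and \eqref{eq:pad}, the functions $f_j(x)=2^{-j}\tanh(2^je\cdot x)$ have bounded cost. By \eqref{eq:basic}, the functionals $\Lambda_i(f)=2^i(f(2^{-i}e)-f(0))$ are uniformly bounded. In a Hilbert space both sequences would have weakly convergent subsequences, along which the two iterated limits of $\Lambda_i(f_j)$ would agree. But $\Lambda_i(f_j)=2^{i-j}\tanh(2^{j-i})$ has iterated limits $0$ and $1$.
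\end{proof}

We end by returning to the setting of~\cite{role}. An unpenalized skip connection replaces $\norm f_\rho$ by $|f|_\rho=\inf_c\norm{f-c}_\rho$, where $c$ ranges over the affine functions.

\begin{proposition}
Let $d=1$. There is a $\kappa>0$ such that $|f|_\rho=\norm{f''}_\M/\kappa$ for all $f$ if and only if $\rho$ is convex or concave.
\end{proposition}
\begin{proof}
Let $\rho$ be convex or concave and put $\kappa=\norm{\rho''}_\M=|\rho'(+\infty)-\rho'(-\infty)|$. Summing over neurons and passing to limits gives $\norm{f''}_\M\le\kappa|f|_\rho$. The limit of $\rho(wx)/w$ as $w\to\infty$ has cost at most one and equals $\pm\kappa|x|/2$ plus a linear function. So \eqref{eq:radon} and \eqref{eq:mink} give the reverse inequality.

Conversely, assume the identity. Taking $f=\rho$ gives $m_++m_-\le\kappa$, where $m_\pm$ are the masses of the positive and negative parts of $\rho''$. Choose $\zeta\in C_c^\infty(\R)$ with $0\le\zeta\le1=\zeta(0)$. The continuous functional $f\mapsto\int\zeta''f$ vanishes on affine functions and equals one on the ReLU. On each neuron $\rho(wx-b)/w$ its modulus is at most $\max\{m_+,m_-\}$. Hence $1\le\max\{m_+,m_-\}/\kappa$, and one of the two masses is zero.
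\end{proof}

\begin{remark}
Thus softplus and the ELU lead to exactly the linear spline problem of~\cite{role}, although they are not power functions. The GELU and SiLU lead to the same space with a different seminorm.
\end{remark}

\section{Conclusion \& Future Work}
We have shown that weight decay assigns a native space to every Lipschitz, non-affine activation function, and we have characterized the activation functions that share the space of the ReLU or of tanh. The characterization is the same at every depth and in every dimension. In one dimension these spaces are second-order bounded variation and $\dot B^2_{1,1}$, however deep the network is.

Our results concern global optimization at unrestricted width and small output scale, and equivalent regularizers need not have the same minimizers. We have not described the native spaces explicitly when $d\ge2$ and $L\ge3$. We also do not know whether the criterion of Proposition~\ref{prop:sine} remains necessary for $L\ge3$, or whether every additional layer enlarges the native space of the sine.

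\end{document}
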